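# Sharing a Moment: The Price of Fewer Adversaries for Distributional Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial moment method of Hastings, Jung, Peale and Syrgkanis learns a predictor that is close to the true conditional expectation on each of $M$ distributions, whatever their noise levels. Its guarantee for convex classes comes from a game with one adversary per distribution. Its savings for neural networks come from replacing these adversaries by one network with a narrow shared representation. We determine what this replacement costs. For every convex class, an adversary of width $k$ can secure a $1/\lceil\log_k M\rceil$ fraction of the minimax regret. This is exactly tight when $M$ is a power of $k$, by a least-squares problem whose optimal value approximates Shannon entropy. The rounding is also necessary: width $\lceil\sqrt M\rceil$ secures one half, and width $o(M)$ cannot guarantee asymptotically more, even with neural network heads. As a result, every $T$-round dynamics of width $k$ needs $Tk=\Omega(M)$ to reach a small constant duality gap. When the quadratic penalty is lowered to $c$ to favor multiaccuracy, the loss grows by a factor $1/c$, which is again tight up to a constant.

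## 1 Introduction

When several groups have different levels of label noise, minimizing the worst group's loss mostly serves the noisiest group. Agarwal and Zhang (2022) address this by minimizing the worst group's regret, at the cost of one extra risk minimization per group. Hastings et al. (2024) instead solve

$$V=\inf_{h\in\mathcal H}\ \max_{j\in[M]}\ \sup_{f\in\mathcal F}\ \mathbb E_{D_j}\big[2(Y-h(X))f(X)-c\,f(X)^2\big].\tag{1}$$

The choice $c=1$ controls the worst-case squared distance to the regression function. The choice $c=0$ controls the worst-case multiaccuracy error.

For convex classes, they solve (1) by no-regret dynamics. One player chooses weights on the groups and a test function for each group, and the learner responds. After $T$ rounds the duality gap is $O(\log T/T+\sqrt{\log M/T})$. This still requires training $M$ test functions. Their neural implementation therefore uses a single adversary, in which a backbone computes ten features and a small ReLU head combines them with the group index. They offer this heuristic as progress on the question of Agarwal and Zhang about scaling with the number of groups.

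We ask how much of the guarantee survives such sharing. Let $V_k$ be the payoff that an adversary of width $k$ can secure against every hypothesis. This covers both $k$ test functions assigned to the groups and $k-1$ shared features with a linear head for each group. Let $\rho_c(M,k)$ be the worst ratio $V/V_k$ over convex problems in which each group, taken alone, can be fitted exactly. We prove

$$\log_k M\le\rho_1(M,k)\le\lceil\log_k M\rceil,\qquad \lim_{M\to\infty}\rho_1\big(M,\lceil M^\beta\rceil\big)=\lceil 1/\beta\rceil\quad(0<\beta<1).$$

Thus two adversaries already detect a $1/\lceil\log_2M\rceil$ fraction of the conflict among the groups. But detecting a fixed fraction above one half takes linear width, so the convergence guarantee cannot be extended to a narrow shared adversary.

### Our Contributions

1. A guarantee for $k$ adversaries that holds for every convex class and does not depend on the dimension (Section 2).
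2. A matching linear example in dimension $O(M\log M)$, and a bounded example that attains the ceiling and covers neural network adversaries (Sections 3.1 and 3.2).
3. The tight dependence on the multiaccuracy parameter $c$ (Section 3.3).
4. An $\Omega(M)$ bound on rounds times width for all dynamics, and an example in which shared training rests at $\Omega(M/k)$ times the optimal error (Section 4).

### 1.1 Related Work

**Minimax Regret and Adversarial Moments.** The game comes from Hastings et al. (2024), who build on Lewis and Syrgkanis (2018) and Dikkala et al. (2020). The stochastic method of Zhang et al. (2023) also keeps $M$ auxiliary models, and they discuss a single reference model as a cheaper surrogate. Hanashiro et al. (2026) prove sample complexity lower bounds for noisy multi-distribution learning. Our bounds concern the adversary's capacity and hold even when the distributions are known. We know of no earlier bounds for shared adversaries in this game.

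**Equilibria with Limited Capacity.** Following Lipton and Young (1994), Arora et al. (2017) obtain approximate equilibria in generative adversarial networks from mixtures whose size grows with the opponent's parameter count. Farnia and Ozdaglar (2020) show that exact equilibria may not exist. Deducing an iteration bound from the absence of small equilibria is an idea used by Klein and Young (2015), and we follow it in Section 4.1.

**Core-Sets and Helly-Type Theorems.** For linear regression with a common feature covariance, minimax regret is the squared radius of a smallest enclosing ball. In that case $k$ individual groups already witness a $1-1/k$ fraction of it (Henk, 1992; see also Bădoiu and Clarkson, 2008; Adiprasito et al., 2020). With different covariances, individual groups may witness nothing, since $M$ linear equations can be inconsistent while every $M-1$ of them are consistent. Our witnesses are mixtures of groups.

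**Entropy as a Quadratic Problem.** Section 3.1 uses a classical representation of the logarithm as an integral of quadratic minima, which also underlies Kosaki's (1986) formula for relative entropy. We add the observation that, once the fit is restricted to a subspace, leverage scores take the place of probabilities.

## 2 Certifying Moment Violations with Few Adversaries

Let $D_1,\dots,D_M$, with $M\ge2$, share the regression function $h_0$. We write $\mathbb E_j$ for expectation under $D_j$, and all variables are square integrable. The class $\mathcal H$ is convex and is compact in $L^2$ of the uniform mixture. The class $\mathcal F$ is convex and contains $\mathcal H-\mathcal H$. Put

$$Q_j(h)=\mathbb E_j[(h-h_0)^2],\qquad \epsilon_j=\min_{h\in\mathcal H}Q_j(h),\qquad \epsilon=\max_j\epsilon_j,$$

$$\mathrm{OPT}=\min_{h\in\mathcal H}\max_jQ_j(h),\qquad \mathrm{REG}=\min_{h\in\mathcal H}\max_j\big(Q_j(h)-\epsilon_j\big).$$

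So $\mathrm{REG}$ is the minimax regret for square loss. For $c\in[0,1]$, weights $w\in\Delta(M)$ and tests $\mathbf f=(f_1,\dots,f_M)\in\mathcal F^M$, the payoffs are

$$L_j(h,f)=\mathbb E_j[2(Y-h)f-cf^2],\qquad L(h;w,\mathbf f)=\sum_jw_jL_j(h,f_j).$$

Completing the square, as in Hastings et al., gives

$$L_j(h,f)\ge Q_j(h)-Q_j(h+f),\quad\text{with equality when }c=1.\tag{2}$$

It also gives $L_j(h,f)\le Q_j(h)/c$ for $c>0$. Hence $\mathrm{REG}\le V\le\mathrm{OPT}/c$, and the three quantities agree when $c=1$ and $\epsilon=0$.

**Definition 2.1 (Width).** The tuple $\mathbf f$ has *width at most $k$* if $f_1,\dots,f_M$ lie in the affine hull of $k$ functions. We set

$$V_k=\sup_{w\in\Delta(M)}\ \sup_{\mathbf f\text{ of width}\le k}\ \min_{h\in\mathcal H}L(h;w,\mathbf f).$$

The *price of sharing* $\rho_c(M,k)$ is the supremum of $V/V_k$ over instances with $\epsilon=0$ and $0<V<\infty$.

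Width $M$ is no restriction, and $0\le V_k\le V$ always holds. To bound $V_k$ from below, we split the conflict among $M$ groups into conflicts among $k$ mixtures. For fixed $w$ and $S\subseteq[M]$, write $w(S)=\sum_{j\in S}w_j$ and

$$\Psi(S)=\min_{h\in\mathcal H}\sum_{j\in S}w_j\big(Q_j(h)-\epsilon_j\big).$$

**Lemma 2.2 (Splitting).** For $k\ge2$, there are a set $S$ with $w(S)>0$ and a partition of $S$ into at most $k$ parts $S_i$ such that

$$\frac{\Psi(S)-\sum_i\Psi(S_i)}{w(S)}\ge\frac{\Psi([M])}{\lceil\log_kM\rceil}.$$

*Proof.* Recursively partition $[M]$ into singletons, using a tree of depth $\lceil\log_kM\rceil$ with at most $k$ children per node. For an internal node $S$ with children $S_i$, let $G(S)=\Psi(S)-\sum_i\Psi(S_i)\ge0$.

Since $\Psi$ vanishes on singletons, the sum of $G(S)$ over internal nodes telescopes to $\Psi([M])$. Each group belongs to at most $\lceil\log_kM\rceil$ internal nodes, so $\sum_Sw(S)\le\lceil\log_kM\rceil$. Nodes of weight zero have $G(S)=0$. Among the others, take one that maximizes $G(S)/w(S)$. ∎

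One adversary for each part is enough to expose this conflict.

**Theorem 2.3 (Guarantee for $k$ Adversaries).** For every instance, every $c\in[0,1]$ and every $k\ge2$,

$$V_k\ge\frac{\mathrm{REG}}{\lceil\log_kM\rceil}.$$

This holds even if $\mathbf f$ may contain only $k$ distinct functions. In particular, $\rho_c(M,k)\le\lceil\log_kM\rceil/c$ for $c>0$.

The proof is in Appendix A.

**Remark 2.4.** If $\mathcal H$ has dimension $d\ge1$, Helly's theorem gives at most $d+1$ groups with the same minimax regret as all $M$. So $M$ can be replaced by $\min\{M,d+1\}$.

## 3 Matching Lower Bounds

Each of our examples specifies, for every group $j$, a distribution over finitely many *cells* $x$ and a *target* $y_j(x)$. To obtain a common regression function, we let $X=(x,y_j(x))$ and take $Y=h_0(X)$ to be the second coordinate. Hypotheses and tests depend only on the cell. Equivalently, one can take $X=x$ with group-specific regression functions, a variant that Hastings et al. also allow.

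We call $(f_1(x),\dots,f_M(x))\in\mathbb R^M$ the *profile* of $\mathbf f$ at $x$. The proofs for this section are in Appendix B.

### 3.1 Linear Spaces

**Theorem 3.1 (Entropy Example).** Let $c=1$, $\eta\in(0,1)$ and $d=M\lceil\eta^{-1}\ln(M/\eta)\rceil$. There are a feature map $\phi$ into $\mathbb R^d$, a number $Z>0$, and an instance with $\mathcal H=\{\alpha^\top\phi:\alpha\in[0,1]^d\}$ and $\epsilon=0$, such that

$$V\ge\frac{\ln M-2\eta}{Z}\qquad\text{and}\qquad V_k\le\frac{\ln k+\eta}{Z}\quad\text{for every }k\ge1.$$

Here $\mathcal F$ may be any convex set of linear functions of $\phi$ that contains $\mathcal H-\mathcal H$. Consequently $\rho_1(M,k)\ge\log_kM$ for $k\ge2$, with equality when $M$ is a power of $k$.

Up to scaling and discretization, the weighted least-squares error in this example is the entropy $\sum_iw_i\ln(1/w_i)$. An adversary of width $k$ can reduce it only to $\sum_iw_i\ln(1/\ell_i)$, where the $\ell_i$ are leverage scores with sum at most $k$. The difference is at most $\ln k$.

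### 3.2 Neural Network Adversaries

A nonlinear head can produce large width from few features. We therefore measure an adversary by the number of bits needed to describe one of its profiles.

**Definition 3.2 (Coded Adversary).** The tuple $\mathbf f$ is *$(b,\eta)$-coded* if there is a set $C\subset\mathbb R^M$ with $|C|\le2^b$ such that every profile is within $\ell_\infty$-distance $\eta$ of $C$.

**Lemma 3.3 (Code Lengths).** Suppose $|f_j|\le B$ for all $j$. Then $\mathbf f$ is $(b,\eta)$-coded in each of the following cases.

1. Its width is at most $k$, and $b=k\log_2(1+4B/\eta)$.
2. Each $f_j=g_j\circ\phi$, where $\phi$ outputs $b$ bits and the heads $g_j$ are arbitrary.
3. Each $f_j=g_j\circ\phi$, where $\phi$ is any map into $\mathbb R^r$ and $g_j$ is a ReLU network with $P$ hidden layers of at most $W$ units. Here $b=rP\log_2(MW+1)+r\log_2(1+4B/\eta)$.

Case 3 places no limit on the backbone or on the size of the weights. It includes a single head that receives $j$ as an input.

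**Theorem 3.4 (Staircase Example).** Let $c=1$, $b\ge1$ and $\eta\in(0,1/2)$, and let $m\ge2$ be an integer. Suppose that

$$M\ge\eta^{-2}\,(b/\eta^3)^{m-1}.$$

There is an instance with labels $\pm1$, hypotheses bounded by $1$, $\mathcal F=\mathcal H-\mathcal H$, $\epsilon=0$ and $V\ge1-2\eta$, with the following property. For every $w$ there is $h_w\in\mathcal H$ such that every $(b,\eta)$-coded $\mathbf f\in\mathcal F^M$ satisfies

$$L(h_w;w,\mathbf f)\le\frac1m+18\eta.$$

The example contains conflicts at $m$ scales, which differ in how many groups meet in a cell. Fix the weights and consider one group. If it usually has the largest weight in its cell, the learner can fit it. If it usually sits behind many heavier groups, a short code cannot track it. Each group escapes both cases at no more than one scale.

### 3.3 Penalized Multiaccuracy

The factor $1/c$ in Theorem 2.3 is also necessary, and it multiplies the logarithmic loss.

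**Theorem 3.5 (Small Penalties).** Let $\lambda\ge1$, $0\le c\le1/\lambda$ and $b\ge1$. Let $m\ge1$ be an integer and set $\eta=1/(48\lambda m)$. If $M\ge\eta^{-2}(b/\eta^3)^m$, there is an instance with $\epsilon=0$ and tests bounded by $3\lambda$ in which

$$V\ge\frac{23}{24}\lambda\qquad\text{and}\qquad\min_{h\in\mathcal H}L(h;w,\mathbf f)\le\frac9m$$

for every $w$ and every $(b,\eta)$-coded $\mathbf f\in\mathcal F^M$.

**Corollary 3.6 (The Price of Sharing).** Fix $\beta\in(0,1)$ and $c\in(0,1]$, and let $k=\lceil M^\beta\rceil$. As $M\to\infty$ we have $\rho_1(M,k)\to\lceil1/\beta\rceil$, and for all large $M$,

$$\frac{\lceil1/\beta\rceil}{20c}\le\rho_c(M,k)\le\frac{\lceil1/\beta\rceil}{c}.$$

For any $k=o(M)$, we have $\liminf\rho_1(M,k)\ge2$ and $\rho_0(M,k)\to\infty$.

## 4 Consequences for Computation

Throughout this section $c=1$. The proofs are in Appendix C.

### 4.1 No-Regret Dynamics

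One might hope to recover the lost value by changing the shared features over time, or by randomizing them. For any sequence of plays $(h_\tau,w_\tau,\mathbf f_\tau)_{\tau\le T}$ with average payoff $\bar L$, the two average regrets are

$$\gamma_L=\bar L-\min_{h\in\mathcal H}\frac1T\sum_\tau L(h;w_\tau,\mathbf f_\tau),\qquad \gamma_A=\max_j\sup_{f\in\mathcal F}\frac1T\sum_\tau L_j(h_\tau,f)-\bar L.$$

Their sum is the duality gap. Theorem 4.1 of Hastings et al. is proved by bounding this sum, following Freund and Schapire (1999). Note that $\gamma_A$ asks the adversary to compete only with a single test on a single group.

**Theorem 4.1 (Rounds Times Width).** On the instance of Theorem 3.4, suppose each $\mathbf f_\tau\in\mathcal F^M$ is $(b_\tau,\eta)$-coded, with $\sum_\tau b_\tau\le b$. Then

$$\gamma_L+\gamma_A\ge1-\frac1m-20\eta.$$

In particular, fix $\gamma<1/2$. For all large $M$ there is an instance with $\pm1$ labels on which $\gamma_L+\gamma_A\le\gamma$ requires:

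- $Tk=\Omega_\gamma(M)$ for adversaries of width $k$;
- $TrP\log(MW)=\Omega_\gamma(M)$ for the networks of Lemma 3.3(3).

The bound holds for every sequence of plays, so it covers randomized and computationally unbounded players. With $M$ separate adversaries, a constant gap takes $O(\log M)$ rounds. With a shared network of fixed bottleneck and head size, it takes $\Omega(M/\log M)$ rounds. In terms of rounds times width, sharing can save at most a logarithmic factor.

### 4.2 Training the Adversary on the Average

The neural method of Hastings et al. trains the adversary on the unweighted average of the group violations. We idealize this rule by letting every player optimize globally. Call $(h,w,\mathbf f)$ a *rest point of width $k$* if:

- $\mathbf f$ maximizes $\sum_jL_j(h,f_j)$ among tuples of width at most $k$;
- $w$ is supported on the groups with the largest $L_j(h,f_j)$;
- $h$ minimizes $L(\cdot\,;w,\mathbf f)$.

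At width $M$, every rest point solves (1). At smaller widths, the predictor itself can be poor.

**Theorem 4.2 (Inaccurate Rest Points).** Let $k\ge2$ and $q\ge1$ be integers, and let $M=2(k-1)q+1$. There is a $k$-dimensional linear instance with $\epsilon=0$ and $\mathrm{OPT}>0$ that has a rest point of width $k$ with

$$\max_jQ_j(h)\ge\frac{M-1}{9(k-1)}\,\mathrm{OPT}.$$

### 4.3 Discussion

Section 3 and Theorem 4.1 limit equilibria, regret bounds and certificates of optimality. They do not say that every algorithm with a shared adversary must return an inaccurate predictor. Theorem 4.2 exhibits inaccuracy for one training rule only. All of these are worst-case statements for many groups, and they do not conflict with the four-group CelebA experiment of Hastings et al.

The two main examples complement each other. For fixed $\eta$, the entropy example has nearly linear dimension, but its value is of order $(\log M)/M$. The staircase example has a constant gap, but exponentially many cells. We leave open the exact price when $M$ is just above a power of $k$, and the best constant for $c<1$.

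## 5 Broader Impact

A small violation reported by a shared adversary is not by itself evidence that every group is well served. In Theorem 4.2, the reported violation is zero on the group with the large error. Where group-level guarantees matter, the final predictor should be audited separately on each group.

## A Proofs from Section 2

We use the following form of the theorem of Sion (1958). Let $A$ and $A'$ be convex subsets of normed spaces, with $A$ compact. If $\Phi$ is continuous, convex on $A$ and concave on $A'$, then $\min_A\sup_{A'}\Phi=\sup_{A'}\min_A\Phi$.

*Proof of Theorem 2.3.* By Sion's theorem and compactness of $\Delta(M)$, some $w$ has $\Psi([M])=\mathrm{REG}$. Take $S$ and its parts $S_1,\dots,S_n$, with $n\le k$, from Lemma 2.2. Let $h_i$ attain $\Psi(S_i)$, and let $\tilde w$ be $w$ conditioned on $S$.

Given $g=(g_1,\dots,g_n)\in\mathcal F^n$, let $\mathbf f(g)$ assign $g_i$ to the groups in $S_i$ and $g_1$ to the groups outside $S$. The payoff $L(h;\tilde w,\mathbf f(g))$ is affine in $h$ and concave in $g$. Apply Sion's theorem, choose $g_i=h_i-h\in\mathcal F$, and use (2):

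$$V_k\ge\min_h\sup_gL(h;\tilde w,\mathbf f(g))\ge\min_h\sum_i\sum_{j\in S_i}\tilde w_j\big(Q_j(h)-Q_j(h_i)\big)=\frac{\Psi(S)-\sum_i\Psi(S_i)}{w(S)}.$$

Lemma 2.2 now gives the first claim. If $\epsilon=0$, then $\mathrm{REG}=\mathrm{OPT}\ge cV$, which gives the bound on $\rho_c$. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

**The instance.** Let $N=\lceil\eta^{-1}\ln(M/\eta)\rceil$ and $s_t=e^{-t\eta}$. The cells are the pairs $(i,t)\in[M]\times[N]$, and $\phi$ is their one-hot encoding. Group $j$ has:

- mass $\eta/Z$ and target $1$ on each cell $(j,t)$;
- mass $\eta s_t/Z$ and target $0$ on each cell $(i,t)$ with $i\ne j$.

The normalizer is $Z=\eta\sum_{t=1}^N(1+(M-1)s_t)$. Each group's target belongs to $\mathcal H$, so $\epsilon=0$ and $V=\mathrm{OPT}$.

**A discretized logarithm.** For $\ell\in(0,1]$, define

$$\sigma(s,\ell)=\frac{s(1-\ell)}{\ell+s(1-\ell)},\qquad\Lambda_n(\ell)=\eta\sum_{t=1}^n\sigma(s_t,\ell).$$

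The function $\sigma$ takes values in $[0,1]$. It is nondecreasing in $s$ and nonincreasing in $\ell$, and

$$\int_0^\infty\sigma(e^{-v},\ell)\,dv=\int_0^1\frac{(1-\ell)\,ds}{\ell+s(1-\ell)}=\ln\frac1\ell.$$

Comparing the sum with the integral gives

$$\ln(1/\ell)-\eta\le\Lambda_\infty(\ell)\le\ln(1/\ell).\tag{3}$$

Since $\sigma(s,1/M)\le Ms$, the terms with $t>N$ contribute at most $Me^{-N\eta}\le\eta$ to $\Lambda_\infty(1/M)$. Therefore

$$\Lambda_N(1/M)\ge\ln M-2\eta.\tag{4}$$

**Fitting within a subspace.** Fix $w$ and discard the groups of weight zero. Let $U$ be a linear subspace of profiles that contains the all-ones vector $\mathbf 1$. Its leverage scores are

$$\ell_i=\max_{u\in U\setminus\{0\}}\frac{w_iu_i^2}{\sum_jw_ju_j^2}.$$

These are the diagonal entries of the orthogonal projection onto $\operatorname{diag}(\sqrt w)\,U$, so $\sum_i\ell_i=\dim U$. Taking $u=\mathbf1$ shows that $\ell_i\ge w_i$.

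**Lemma B.1.** Over all tuples $(g_j)$ of functions of the cell whose profiles lie in $U$,

$$\min\sum_jw_jQ_j(g_j)=\frac1Z\sum_iw_i\Lambda_N(\ell_i).$$

*Proof.* The problem separates over cells. If group $i$ was discarded, the zero profile fits the cell $(i,t)$ exactly. Otherwise, a profile $u$ on that cell costs $\eta/Z$ times

$$w_i(1-u_i)^2+s_t\sum_{j\ne i}w_ju_j^2.$$

Among $u\in U$ with $u_i=a$, the least value of $\sum_{j\ne i}w_ju_j^2$ is $w_ia^2(1-\ell_i)/\ell_i$. For $\xi\ge0$ we have $\min_a[(1-a)^2+\xi a^2]=\xi/(1+\xi)$. So the displayed expression has minimum $w_i\sigma(s_t,\ell_i)$. Summing over cells proves the lemma. ∎

**The value.** Take $U=\operatorname{span}(\mathbf1)$, so that $\ell_i=w_i$. The minimizer is then a single function $h_w$. On each cell it is a weighted average of targets, so $h_w\in\mathcal H$. With uniform weights, (4) gives

$$V=\mathrm{OPT}\ge\Lambda_N(1/M)/Z\ge(\ln M-2\eta)/Z.$$

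**Adversaries of width $k$.** Let $w$ be arbitrary. Write $f_j=\sum_{a=1}^kA_{ja}\psi_a$, where each row of $A$ sums to one. The column space $U$ of $A$ has dimension at most $k$ and contains $\mathbf1$. It therefore contains every profile of $(h_w+f_j)_j$. By (2) and Lemma B.1,

$$Z\cdot L(h_w;w,\mathbf f)\le\sum_iw_i\big(\Lambda_N(w_i)-\Lambda_N(\ell_i)\big).$$

Each term $\sigma(s_t,w_i)-\sigma(s_t,\ell_i)$ is nonnegative, so replacing $N$ by $\infty$ can only increase the right side. By (3) and Jensen's inequality,

$$Z\cdot L(h_w;w,\mathbf f)\le\eta+\sum_iw_i\ln\frac{\ell_i}{w_i}\le\eta+\ln\sum_i\ell_i\le\eta+\ln k.$$

Letting $\eta\to0$ gives $\rho_1(M,k)\ge\log_kM$. Theorem 2.3 gives equality when $M$ is a power of $k$. ∎

### B.2 Proof of Lemma 3.3

Consider a subset of $[-B,B]^M$ that lies in an affine space of dimension $r$. Its $\ell_\infty$-diameter is at most $2B$, so the usual volume argument gives an $\eta$-net of size at most $(1+4B/\eta)^r$. This proves case 1. In case 2 there are at most $2^b$ profiles.

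For case 3, recall that $n$ affine functions on $\mathbb R^r$ have at most $\sum_{i\le r}\binom ni\le(n+1)^r$ patterns of positivity. Fix the activation patterns of all heads in the layers before a given one. The pre-activations of that layer, at most $MW$ in total, are then affine in the input.

By induction, $\mathbb R^r$ splits into at most $(MW+1)^{rP}$ pieces, on each of which $(g_1,\dots,g_M)$ is affine. Apply the volume bound to the profiles arising from each piece. ∎

### B.3 The Multiscale Instance

Theorems 3.4 and 3.5 use the same construction. Let $R=b/\eta^3$, and let $\pi$ be a distribution on *levels* $t\in\{0,\dots,t_*\}$. Assume $M\ge R^{t_*}/\eta^2$.

Set $p_t=R^{-t}$. Let $\mu_t$ be the law on $\{-1,0,1\}^M$ with independent coordinates, each equal to $+1$ with probability $p_t/2$ and to $-1$ with probability $p_t/2$. The cells are the pairs $(t,z)$. Group $j$ draws $t\sim\pi$, then draws $z\sim\mu_t$ conditioned on $z_j\ne0$, and has target $z_j$.

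The class $\mathcal H$ consists of all functions from cells to $[-1,1]$. It contains each coordinate function $z_j$, so $\epsilon=0$. Write $\mathbb E_{j,t}$ for expectation in group $j$ given level $t$. Every function $g$ of the cell satisfies

$$\mathbb E_{j,t}[z_jg]=p_t^{-1}\,\mathbb E_{\mu_t}[z_jg].\tag{5}$$

**Lemma B.2 (Value).** Let $\lambda>0$ and $c\lambda\le1$. If $\lambda z_j\in\mathcal F$ for all $j$, then $V\ge\lambda(1-2\eta)$.

*Proof.* Fix $h\in\mathcal H$. At each level, (5) and the Cauchy–Schwarz inequality give

$$\frac1M\sum_j\mathbb E_{j,t}[z_jh]\le\frac{\mathbb E_{\mu_t}\big|\sum_jz_j\big|}{Mp_t}\le\frac1{\sqrt{Mp_t}}\le\eta.$$

Averaging over levels, some $j$ has $\mathbb E_j[z_jh]\le\eta$. For this group, $L_j(h,\lambda z_j)\ge2\lambda(1-\eta)-c\lambda^2\ge\lambda(1-2\eta)$. ∎

Now fix $w$. The instance is symmetric, so we may assume $w_1\ge\dots\ge w_M$, and hence $w_j\le1/j$. At level $t$, call group $j$:

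- *heavy* if $j\le\eta R^t$;
- *critical* if $\eta R^t<j\le\eta R^{t+1}$;
- *light* if $j>\eta R^{t+1}$.

Each group is critical at no more than one level. Define $h_w(t,z)=z_i$, where $i$ is the first heavy group with $z_i\ne0$. If there is no such group, set $h_w(t,z)=0$.

In the next two lemmas, $\mathbf f$ is $(b,\eta)$-coded and $|f_j|\le B$, where $B\ge2$. We write $\kappa_{j,t}=\mathbb E_{j,t}[z_jf_j]$.

**Lemma B.3 (Light Groups).** If every group in $J$ is light at level $t$, then $\sum_{j\in J}w_j\kappa_{j,t}\le\frac52B\eta$.

*Proof.* Write $p=p_t$. By clipping, we may assume that the code $C$ lies in $[-B,B]^M$. Use (5) and replace each profile by a nearest codeword. Since $\mathbb E_{\mu_t}|z_j|=p$,

$$\sum_{j\in J}w_j\kappa_{j,t}\le\eta+\frac1p\,\mathbb E_{\mu_t}\max_{u\in C}\sum_{j\in J}w_jz_ju_j.$$

We bound the maximum by the standard exponential moment argument. A light group has $w_j\le1/(\eta R^{t+1})=p\eta^2/b$. With $\theta=b/(Bp\eta)$, it follows that $|\theta w_ju_j|\le\eta\le1$. Using $\cosh v-1\le v^2$ for $|v|\le1$, we obtain for each $u\in C$

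$$\ln\mathbb E_{\mu_t}e^{\theta\sum_{j\in J}w_jz_ju_j}=\sum_{j\in J}\ln\big(1+p(\cosh(\theta w_ju_j)-1)\big)\le p\,\theta^2B^2\sum_{j\in J}w_j^2\le b.$$

The last step uses $\sum_{j\in J}w_j^2\le p\eta^2/b$. By Jensen's inequality, the expected maximum is at most $(\ln|C|+b)/\theta\le2Bp\eta$. The total is at most $(2B+1)\eta\le\frac52B\eta$. ∎

**Lemma B.4 (Only Critical Groups Contribute).**

$$L(h_w;w,\mathbf f)\le9B\eta+\sum_t\pi_t\sum_{j\text{ critical at }t}w_j\,\mathbb E_{j,t}\big[2z_jf_j-cf_j^2\big].$$

*Proof.* Fix $j$ and $t$. Under $\mathbb E_{j,t}$, the probability that some heavy $i\ne j$ has $z_i\ne0$ is at most $\eta R^tp_t=\eta$. Outside this event, $h_w$ equals $z_j$ if $j$ is heavy and equals $0$ otherwise. Replacing $h_w$ by that value everywhere changes $\mathbb E_{j,t}[2(z_j-h_w)f_j-cf_j^2]$ by at most $4B\eta$.

After the replacement, a heavy group has payoff at most $0$, and a critical group has the payoff in the statement. A light group has payoff at most $2\kappa_{j,t}$, so by Lemma B.3 the light groups contribute at most $5B\eta$ at each level. Averaging with weights $\pi_tw_j$ finishes the proof. ∎

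### B.4 Proof of Theorem 3.4

Take $t_*=m-1$, let $\pi$ be uniform, and let $\mathcal F=\mathcal H-\mathcal H$, so that $B=2$. Lemma B.2 with $\lambda=1$ gives $V\ge1-2\eta$.

Pointwise, $2z_jf_j-f_j^2\le1$. Each group is critical at no more than one level, and each level has mass $1/m$. So Lemma B.4 gives $L(h_w;w,\mathbf f)\le18\eta+1/m$. ∎

### B.5 Proof of Theorem 3.5

Take $t_*=m$, with $\pi_0=\eta$ and $\pi_t=(1-\eta)/m$ for $1\le t\le m$. Let

$$\mathcal F=\Big\{g+\lambda\sum_ia_iz_i:\ g\in\mathcal H-\mathcal H,\ a\in\mathbb R^M,\ \|a\|_1\le1\Big\},$$

and put $B=3\lambda$. Lemma B.2 gives $V\ge\lambda(1-2\eta)\ge\frac{23}{24}\lambda$.

Write $f_j=g_j+\lambda\sum_ia_{ji}z_i$ with $|g_j|\le2$. Since $\mathbb E_{j,t}[z_jz_i]=\mathbf 1[i=j]$, we have $\kappa_{j,t}=\mathbb E_{j,t}[z_jg_j]+\lambda a_{jj}$. The second term does not depend on the level, so

$$\kappa_{j,t}\le\kappa_{j,0}+4.\tag{6}$$

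In Lemma B.4, bound each critical payoff by $2\kappa_{j,t}$. Level $0$ contributes at most $2B\pi_0=2B\eta$.

Let $J$ be the set of groups that are critical at some level $t\ge1$. All of them are light at level $0$. By (6) and Lemma B.3, the levels $t\ge1$ contribute at most

$$\frac{1-\eta}{m}\sum_{j\in J}2w_j(\kappa_{j,0}+4)\le\frac{5B\eta+8}{m}.$$

Altogether, $L(h_w;w,\mathbf f)\le8/m+16B\eta=9/m$. ∎

### B.6 Proof of Corollary 3.6

Let $m_*=\lceil1/\beta\rceil\ge2$. Since $\log_kM\le1/\beta$, Theorem 2.3 gives $\rho_c(M,k)\le m_*/c$.

For fixed $\eta$ and $B$, Lemma 3.3 shows that width $k$ has code length $O(k)$. Also $M/k^{m_*-1}\to\infty$, because $(m_*-1)\beta<1$. So for large $M$, Theorem 3.4 applies with $m=m_*$ and gives

$$\rho_1(M,k)\ge\frac{1-2\eta}{1/m_*+18\eta}.$$

Since $\eta$ is arbitrary, $\rho_1(M,k)\to m_*$.

Likewise, Theorem 3.5 applies for large $M$ with $\lambda=1/c$ and $m=m_*-1\ge m_*/2$. It gives $\rho_c(M,k)\ge23m/(216c)\ge m_*/(20c)$.

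For $k=o(M)$, use Theorem 3.4 with $m=2$ and $\eta$ arbitrarily small, and Theorem 3.5 with $m=1$, $c=0$ and $\lambda$ arbitrarily large. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

We merge all the adversary's plays into one. Let $\bar h$ and $\bar w$ be the averages of the $h_\tau$ and the $w_\tau$. Set $\alpha_{\tau j}=w_{\tau j}/(T\bar w_j)$, or $\alpha_{\tau j}=1/T$ if $\bar w_j=0$. Then $\bar f_j=\sum_\tau\alpha_{\tau j}f_{\tau j}$ is a convex combination, so it belongs to $\mathcal F$.

Let $C_\tau$ be a code for $\mathbf f_\tau$. The vectors $(\sum_\tau\alpha_{\tau j}u_{\tau j})_j$ with $u_\tau\in C_\tau$ approximate every profile of $\bar{\mathbf f}$ within $\eta$. There are at most $2^b$ of them, so $\bar{\mathbf f}$ is $(b,\eta)$-coded.

Since $L_j$ is concave in $f$, every $h$ satisfies $\frac1T\sum_\tau L(h;w_\tau,\mathbf f_\tau)\le L(h;\bar w,\bar{\mathbf f})$. Since $L_j$ is affine in $h$, Theorem 3.4 then gives

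$$\gamma_L+\gamma_A\ge\max_j\sup_fL_j(\bar h,f)-L(h_{\bar w};\bar w,\bar{\mathbf f})\ge(1-2\eta)-\Big(\frac1m+18\eta\Big).$$

For the second claim, take $m=2$, fix $\eta\in(0,1/2)$ with $20\eta<1/2-\gamma$, and set $b=\eta^5M$. A gap of at most $\gamma$ forces $\sum_\tau b_\tau>\eta^5M$. Lemma 3.3 converts this into the two stated bounds. ∎

If $\eta$ is rational, then so are all the probabilities in this last instance. It is then the empirical distribution of $M$ datasets of equal size, so the bound also applies to the empirical game.

### C.2 Proof of Theorem 4.2

Let $r=k-1$, and identify linear functions with vectors in $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$. Let $\mathcal H$ be the unit ball and $\mathcal F=\mathcal H-\mathcal H$. Group $j$ has target $\theta_j^\top x$.

- For each $i\in[r]$ and each sign, there are $q$ *ordinary* groups with $\theta_j=\pm e_i$ and $x$ uniform on $\{\pm1\}^{r+1}$.
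- There is one *special* group, with $\theta_j=e_0$ and $x$ uniform on $\{\pm\sqrt q\}^{r+1}$.

Then $Q_j(h)=\omega_j\|h-\theta_j\|^2$, where $\omega_j=q$ for the special group and $\omega_j=1$ otherwise. Thus $\epsilon=0$ and $\mathrm{OPT}>0$. The choice $h=e_0$ shows that $\mathrm{OPT}\le2$.

Let $h=e_0/(2r+1)$, the $\omega$-weighted mean of the $\theta_j$. By (2), the adversary seeks to minimize $\sum_j\omega_j\|h+f_j-\theta_j\|^2$, with the points $h+f_j$ confined to an affine space of dimension $r$. This is weighted principal component analysis, with scatter matrix

$$\sum_j\omega_j(\theta_j-h)(\theta_j-h)^\top=\operatorname{diag}\Big(\frac{2rq}{2r+1},\,2q,\dots,2q\Big).$$

The optimal space is therefore $h+\operatorname{span}(e_1,\dots,e_r)$. Projecting onto it gives $f_j=\theta_j$ for the ordinary groups and $f_j=0$ for the special group. These tests lie in $\mathcal F$, and their violations are $1$ and $0$ respectively.

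Let $w$ be uniform on the ordinary groups. Their $\theta_j$ sum to zero, so $L(\cdot\,;w,\mathbf f)$ is constant and $h$ minimizes it. Hence $(h,w,\mathbf f)$ is a rest point. On the special group its error is

$$q\Big(\frac{2r}{2r+1}\Big)^2\ge\frac{4q}9\ge\frac{2q}{9}\,\mathrm{OPT}=\frac{M-1}{9(k-1)}\,\mathrm{OPT}.\qquad∎$$
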